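\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\newcommand{\wt}{\widetilde}

\title{A Short Proof of Identifiability for Deep Generative Copulas
with Arbitrary Marginal Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The latent layers of a deep generative model can be interpreted only if the
distribution of the data determines them. Feldman and Gu (2026) proved this
property for the Deep Discrete Encoder (DDE) copula by means of Kruskal's
theorem. We give a short, self-contained proof that uses neither tensor
decomposition nor diagonalization. Thresholding each coordinate once makes every
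layer binary. Two pure children of a latent bit then rescale to unbiased
estimators of that bit, and a third child forces their conditional means $s,t$ in
any competing model to satisfy $s(1-t)=(1-s)t=0$. Hence $s=t\in\{0,1\}$, and the
competing model contains the same bit. The proof needs less than the original
separation condition, and it gives identifiability from the observed law for all
nondegenerate margins, including binary ones.
\end{abstract}

\section{Introduction}

Deep generative models with discrete latent layers describe multivariate
dependence through a hierarchy of unobserved features. Their weights have a
scientific meaning only when they are identifiable. \citet{FG} introduced one
such model, the Deep Discrete Encoder (DDE) copula. Their main result, Theorem~1,
states that the copula determines all normalized parameters up to the order of
the latent variables in each layer.

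In this work, we give an elementary proof of that theorem. We first replace each
coordinate by the indicator that it exceeds a fixed quantile. This turns the
Gaussian layer into a probit layer, so a single lemma about binary variables
covers the whole network. We then prove the lemma from the equation $A(1-A)=0$
that defines a bit. This equation produces statistics with conditional mean zero,
and a dimension count shows that their conditional means also vanish in any
competing model. The only linear algebra needed is that a vector orthogonal to a
basis is zero.

The original proof takes a longer route. It arranges finite discretizations of
the copula into three-way tensors, bounds three Kruskal ranks, and invokes the
uniqueness theorem of \citet{Kruskal}. It then varies the discretizations to
recover all conditional distribution functions, and extracts the Gaussian
coefficients from these. The method comes from \citet{AMR} and also underlies
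\citet{GD}, \citet{LGa,LGb} and \citet{ZWG}. The shortest existing way that we
know to make this route self-contained is to prove the required case of Kruskal's
theorem by simultaneous diagonalization, an idea going back to Jennrich
\citep{Harshman}; see \citet[Lemma~1 and Corollary~2]{Rhodes} and \citet{BJR}.
That substitution adds an eigenspace argument and leaves the other steps in place.
Our proof has no Kruskal ranks, eigenspaces, scaling ambiguity or family of
discretizations. It applies even when the three-way decomposition used in the
original proof is not unique (Remark~\ref{rem:sep}).

Several of our ingredients have precedents. Products of shifted responses that
vanish in mean on chosen latent classes are the tool of \citet{Xu}. That paper
also avoids Kruskal's theorem, by an induction over latent classes that assumes a
known graph and monotone response probabilities. \citet{Gu} recovers the graph
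from the low rank of the unfolding that sets two pure children against the other
variables, and our two mean-zero statistics are explicit null vectors of that
unfolding. Our dimension count is a form of the rank argument for triangular
blocks in \citet{LGb}. Conditions that ask for two pure children and a further
child are familiar in cognitive diagnosis \citep{Xu,CCL}. The induction over
layers follows \citet{GD} and \citet{LGa}, and the recovery of the Gaussian
location and scale follows \citet{FG}. Our contribution is the direct argument
that the competing conditional means are binary, together with the reduction of
the copula to one threshold per margin.

Section~\ref{sec:dde} recalls the latent network. Section~\ref{sec:cop} defines
the copula and states the results, and Section~\ref{sec:disc} discusses their
scope. Complete proofs are in the Supplementary Material that follows.

\section{Deep Discrete Encoders}\label{sec:dde}

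The latent network of a DDE \citep{LGa} consists of vectors
$A^{(d)}\in\{0,1\}^{K^{(d)}}$, $d=1,\dots,D$, generated as a Markov chain from
$A^{(D)}$ down to $A^{(1)}$. The coordinates of $A^{(D)}$ are independent, with
success probabilities $\pi=(\pi_1,\dots,\pi_{K^{(D)}})$. For $d\ge2$, the
coordinates of $A^{(d-1)}$ are independent given $A^{(d)}$, and
\begin{equation}\label{eq:logit}
 P\bigl(A^{(d-1)}_j=1\mid A^{(d)}=\alpha\bigr)
 =\operatorname{logit}^{-1}\Bigl(\beta^{(d)}_{j0}
   +\sum_{k=1}^{K^{(d)}}\beta^{(d)}_{jk}\alpha_k\Bigr).
\end{equation}
The matrix $B^{(d)}$ holds the intercepts $\beta^{(d)}_{j0}$ and the slopes
$\beta^{(d)}_{jk}$, $k\ge1$. Variable $j$ of the layer below is a \emph{child} of
$A^{(d)}_k$ if $\beta^{(d)}_{jk}\ne0$. It is a \emph{pure child} if this is the
only nonzero slope in row $j$. The graph $G^{(d)}$ is the pattern of nonzero
slopes, so it is identified whenever $B^{(d)}$ is. We use the same terms for the
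layer $d=1$, defined next.

\section{The DDE Copula and Its Identifiability}\label{sec:cop}

Given $A^{(1)}=\alpha$, let $Z_1,\dots,Z_J$ be independent, with
\[
 Z_j\sim N\Bigl(\beta^{(1)}_{j0}+\sum_{k=1}^{K^{(1)}}\beta^{(1)}_{jk}\alpha_k,\
 \gamma_j\Bigr).
\]
Write $F_{Z_j}$ for the marginal distribution function of $Z_j$, and put
$U_j=F_{Z_j}(Z_j)$. The DDE copula $C_\Theta$ is the law of $(U_1,\dots,U_J)$
under $\Theta=(\pi,\{B^{(d)}\},\gamma,\{G^{(d)}\})$. The observations are
$Y_j=F_{Y_j}^{-1}(U_j)$, where $F_{Y_j}$ is an arbitrary distribution function
and $F_{Y_j}^{-1}$ is its quantile function.

\subsection{Identifiability of the Canonical DDE Copula}

\paragraph*{Canonical parameterization.}
Shifting $Z_j$ or multiplying it by a positive constant does not change $U_j$.
Following \citet{FG}, we call $\Theta$ \emph{canonical} if
\begin{equation}\label{eq:canon}
 E(Z_j)=0,\qquad \Var(Z_j)=1,\qquad j=1,\dots,J.
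\end{equation}
We write $\Theta\sim_K\wt\Theta$ if one parameter is obtained from the other by
reordering the latent variables within each layer. Set $K^{(0)}=J$.

\begin{assumption}[Known widths and positivity]\label{ass:pos}
The depth $D$ and the widths $K^{(1)},\dots,K^{(D)}$ are fixed. All coefficients
are finite, every $\pi_k$ lies in $(0,1)$, and every $\gamma_j$ is positive. In
particular, each $A^{(d)}$ has full support.
\end{assumption}

\begin{assumption}[Orientation]\label{ass:or}
For every $d$ and every $k=1,\dots,K^{(d)}$, we have
$\sum_{j=1}^{K^{(d-1)}}\beta^{(d)}_{jk}>0$.
\end{assumption}

\begin{assumption}[Two pure children and a third child]\label{ass:ch}
Every latent variable $A^{(d)}_k$ has at least three children, of which at least
two are pure.
\end{assumption}

\begin{remark}[Relation to the original assumptions]\label{rem:sep}
Assumptions~\ref{ass:pos} and~\ref{ass:or} are those of \citet{FG}, with
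faithfulness built into the definition of $G^{(d)}$. Their Assumption~3 designates
two pure children of each latent variable. It further requires, for all
$\alpha\ne\alpha'$, a row $r$ outside the designated ones with
$\sum_k\beta^{(d)}_{rk}(\alpha_k-\alpha'_k)\ne0$. Taking $\alpha,\alpha'$ that
differ only in coordinate $k$ gives a third child of $A^{(d)}_k$, so their
assumption implies ours.

The converse fails for the slope matrix with rows
$(1,0)$, $(0,1)$, $(1,0)$, $(0,1)$, $(1,1)$, whose last row does not separate
$\alpha=(1,0)$ from $\alpha'=(0,1)$. Here two terms of the three-way decomposition
in the original proof share their third factor, so that decomposition is not
unique.
\end{remark}

\begin{theorem}[Strict identifiability]\label{thm:main}
Let $\Theta$ and $\wt\Theta$ be canonical parameters satisfying
Assumptions~\ref{ass:pos} and~\ref{ass:or}, and let $\Theta$ satisfy
Assumption~\ref{ass:ch}. Fix $u_1,\dots,u_J\in(0,1)$. If
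\[
 X=\bigl(1\{U_1>u_1\},\dots,1\{U_J>u_J\}\bigr)
\]
has the same law under $\Theta$ and $\wt\Theta$, then $\Theta\sim_K\wt\Theta$.
In particular, $C_\Theta=C_{\wt\Theta}$ implies $\Theta\sim_K\wt\Theta$.
\end{theorem}

\paragraph*{Interpretation.}
By Remark~\ref{rem:sep}, the last assertion contains Theorem~1 of \citet{FG}.
The graphs are unknown, and the competing parameter $\wt\Theta$ is not assumed to
have any pure children.

\subsection{Discrete or Mixed Margins}

When a margin has atoms, the law of $Y=(Y_1,\dots,Y_J)$ fixes the values of a
copula only on part of the unit cube. Theorem~\ref{thm:main} still applies,
because it uses just one threshold in each coordinate.

\begin{corollary}[Identifiability from the observed law]\label{cor:obs}
Let $\Theta$ and $\wt\Theta$ be as in the first sentence of
Theorem~\ref{thm:main}, and suppose that no margin $F_{Y_j}$ is a point mass. If
the two parameters give the same law of $Y$, or the same law of
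$(F_{Y_1}(Y_1),\dots,F_{Y_J}(Y_J))$, then $\Theta\sim_K\wt\Theta$.
\end{corollary}

The margins need not be known for the first assertion, since the law of $Y$
determines them. The second assertion shows that the coarsened-rank separation
condition of \citet[Assumption~S.1]{FG} holds automatically for nondegenerate
margins.

\section{Discussion}\label{sec:disc}

The proof gives each assumption one task. The pure children supply two unbiased
estimators of a latent bit. The third child allows the latent configuration to be
estimated without either of them. Additivity leaves only permutations and
complements of the bits as possible ambiguities, and orientation excludes the
complements.

The posterior consistency result for continuous margins in
\citet[Theorem~2]{FG} uses identifiability only through the injectivity of
$\Theta\mapsto C_\Theta$ modulo $\sim_K$, so the present proof can serve there as
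well. Their result for tied margins rests on a separate contrast condition for
the extended rank likelihood (their Assumption~S.2). Corollary~\ref{cor:obs} does
not establish that condition.

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Proofs of Theoretical Results}

\subsection{Proof of Theorem~\ref{thm:main}}

We first identify a single binary layer with an arbitrary injective link. The
theorem follows by using the probit link for the first layer and the logistic
link for the others.

\begin{lemma}[Identification of one binary layer]\label{lem:layer}
Let $g:\mathbb R\to(0,1)$ be injective. Consider two models that give the same
law to $X\in\{0,1\}^m$, with latent vectors $A$ and $\wt A$ of full support on
$\{0,1\}^K$. In each model the coordinates of $X$ are independent given the latent
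vector, with respective success probabilities
\[
 p_j(\alpha)=g(c_j+b_j^\top\alpha),\qquad
 \wt p_j(\alpha)=g(\wt c_j+\wt b_j^\top\alpha).
\]
Suppose that in the first model each $A_k$ has two pure children and a third
child. Then, after reordering the coordinates of $\wt A$, there is a map
$t=(t_1,\dots,t_K)$, in which each $t_k$ is either $\alpha\mapsto\alpha_k$ or
$\alpha\mapsto1-\alpha_k$, such that
\begin{equation}\label{eq:match}
 t(\wt A)\overset{d}{=}A,\qquad
 \wt c_j+\wt b_j^\top\alpha=c_j+b_j^\top t(\alpha)
 \quad\text{for all } j,\alpha.
\end{equation}
\end{lemma}

\begin{proof}
We use two facts throughout. A function of $X$ has the same mean in both models.
In either model, conditional means multiply over functions of disjoint sets of
coordinates. Put $\eta_\alpha=P(A=\alpha)>0$, and let
\[
 \delta_\alpha(x)=\prod_{\ell=1}^K\{\alpha_\ell x_\ell+(1-\alpha_\ell)(1-x_\ell)\},
 \qquad x\in\mathbb R^K,
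\]
so that $\delta_\alpha(x)=1\{x=\alpha\}$ when $x$ is binary.

\medskip\noindent\emph{Step 1: unbiased estimators in the first model.}
If $X_j$ is a pure child of $A_k$, then
\begin{equation}\label{eq:rescale}
 \frac{X_j-g(c_j)}{g(c_j+b_{jk})-g(c_j)}
\end{equation}
has conditional mean $A_k$ given $A$. Let $S_k$ and $T_k$ be these rescalings of
the two pure children of $A_k$, and let $T=(T_1,\dots,T_K)$. Then
$E\{\delta_\alpha(T)\mid A\}=1\{A=\alpha\}$.

Fix $k$ and a third child $X_r$ of $A_k$. It cannot be a pure child of another
latent variable, so it is none of the $2K$ coordinates already used. Write
$\alpha^*$ for $\alpha$ with its $k$th bit flipped, and set
\[
 H_\alpha=\frac{X_r-p_r(\alpha^*)}{p_r(\alpha)-p_r(\alpha^*)}
 \prod_{\ell\ne k}\{\alpha_\ell S_\ell+(1-\alpha_\ell)(1-S_\ell)\}.
\]
The denominator is nonzero because $b_{rk}\ne0$. Given $A$, the product over
$\ell\ne k$ has mean $1\{A\in\{\alpha,\alpha^*\}\}$, and the fraction has mean $1$
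at $\alpha$ and $0$ at $\alpha^*$. Thus $E(H_\alpha\mid A)=1\{A=\alpha\}$. Since
$H_\alpha$ shares no coordinate with $S_k$ or $T$, and $A_k(1-A_k)=0$,
\begin{equation}\label{eq:moments}
\begin{gathered}
 E\{H_\alpha\,\delta_{\alpha'}(T)\}=\eta_\alpha 1\{\alpha=\alpha'\},\\
 E\{H_\alpha S_k(1-T_k)\}=E\{H_\alpha(1-S_k)T_k\}=0.
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 2: $T_k$ also estimates a bit in the second model.}
Let $h_\alpha,s_\ell,t_\ell$ be the conditional means of the same statistics
$H_\alpha,S_\ell,T_\ell$ given $\wt A$, and let $t=(t_1,\dots,t_K)$. These means
lie in the $2^K$-dimensional space of real functions on $\{0,1\}^K$. By full
support, $\langle v,w\rangle=E\{v(\wt A)w(\wt A)\}$ is an inner product on that
space. Evaluated in the second model, \eqref{eq:moments} reads
\[
 \langle h_\alpha,\delta_{\alpha'}(t)\rangle=\eta_\alpha1\{\alpha=\alpha'\},
 \qquad
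 \langle h_\alpha,s_k(1-t_k)\rangle=\langle h_\alpha,(1-s_k)t_k\rangle=0.
\]
By the first identity, the $2^K$ functions $h_\alpha$ are linearly independent,
so they form a basis. The other two identities then give
\[
 s_k(1-t_k)=(1-s_k)t_k=0 .
\]
Hence $s_k=s_kt_k=t_k$, and so $t_k^2=t_k$. As $k$ was arbitrary, $t$ maps
$\{0,1\}^K$ into itself.

\medskip\noindent\emph{Step 3: $t$ matches the two models.}
We now have $E\{\delta_\alpha(T)\mid\wt A\}=1\{t(\wt A)=\alpha\}$. Taking means
gives $P\{t(\wt A)=\alpha\}=\eta_\alpha>0$. Thus $t(\wt A)\overset{d}{=}A$, and $t$
is onto, hence a bijection. If $X_j$ is not used in $T$, evaluating
$E\{X_j\delta_\alpha(T)\}$ in both models gives
$\eta_\alpha p_j(\alpha)=\eta_\alpha\wt p_j(t^{-1}(\alpha))$, that is,
$\wt p_j=p_j\circ t$. If $X_j$ is the coordinate that defines $T_k$, then
\eqref{eq:rescale} gives
$\wt p_j=(1-t_k)g(c_j)+t_k\,g(c_j+b_{jk})=p_j\circ t$ directly. Since $g$ is
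injective, \eqref{eq:match} follows.

\medskip\noindent\emph{Step 4: the form of $t$.}
Taking $j$ to be a pure child of $A_k$ in \eqref{eq:match} shows that $t_k$ is
affine. An affine function on the cube with two or more nonzero slopes takes at
least three values: start at a minimizer and flip two such bits in turn. Since
$t_k$ takes exactly the values $0$ and $1$, it equals $\alpha_\ell$ or
$1-\alpha_\ell$ for some $\ell=\ell(k)$. Every $\ell$ occurs because $t$ is
injective, so we can reorder the coordinates of $\wt A$ to make $\ell(k)=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each $F_{Z_j}$ is continuous and strictly increasing, so
$X_j=1\{Z_j>F_{Z_j}^{-1}(u_j)\}$. Given $A^{(1)}=\alpha$, the $X_j$ are therefore
independent with success probabilities $\Phi(c_j+b_j^\top\alpha)$, where $\Phi$ is
the standard normal distribution function and
\[
 c_j=\frac{\beta^{(1)}_{j0}-F_{Z_j}^{-1}(u_j)}{\sqrt{\gamma_j}},\qquad
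 b_{jk}=\frac{\beta^{(1)}_{jk}}{\sqrt{\gamma_j}}.
\]
The same holds under $\wt\Theta$, with its own $\wt c_j$ and $\wt b_j$. Apply
Lemma~\ref{lem:layer} with $g=\Phi$, and reorder $\wt A^{(1)}$ accordingly. By
\eqref{eq:match}, $\Var(\wt b_j^\top\wt A^{(1)})=\Var(b_j^\top A^{(1)})$. Both
models satisfy
\[
 1=\Var(Z_j)=\gamma_j\{1+\Var(b_j^\top A^{(1)})\},
\]
so $\wt\gamma_j=\gamma_j$. Now \eqref{eq:match} shows that the $k$th slope columns
of $\wt B^{(1)}$ and $B^{(1)}$ are equal if $t_k(\alpha)=\alpha_k$, and opposite if
$t_k(\alpha)=1-\alpha_k$. Assumption~\ref{ass:or} excludes the second case. Hence
$t$ is the identity, the slopes agree, and $\wt A^{(1)}\overset{d}{=}A^{(1)}$. The
intercepts then agree because $E(Z_j)=0$ in both models.

Suppose next that $2\le d\le D$ and $\wt A^{(d-1)}\overset{d}{=}A^{(d-1)}$. By
\eqref{eq:logit}, Lemma~\ref{lem:layer} applies with $X=A^{(d-1)}$ and the
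logistic link. Reordering $\wt A^{(d)}$ preserves the assumptions and does not
affect the layers already matched. Assumption~\ref{ass:or} again makes $t$ the
identity, so $\wt B^{(d)}=B^{(d)}$ and $\wt A^{(d)}\overset{d}{=}A^{(d)}$. By
induction all coefficient matrices agree, and so do all graphs. Finally,
$\wt\pi=E(\wt A^{(D)})=E(A^{(D)})=\pi$. Thus $\Theta\sim_K\wt\Theta$. The last
assertion of the theorem holds because $C_\Theta$ determines the law of $X$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:obs}}

\begin{proof}
Since $F_{Y_j}$ is not a point mass, there is a $y_j$ with
$u_j=F_{Y_j}(y_j)\in(0,1)$. If $U_j\le u_j$, then $Y_j\le y_j$ and
$F_{Y_j}(Y_j)\le u_j$. If $U_j>u_j$, then $F_{Y_j}(Y_j)\ge U_j>u_j$. Hence
$1\{U_j>u_j\}=1\{F_{Y_j}(Y_j)>u_j\}$. Either of the two laws in the statement
therefore determines the law of $X$, and Theorem~\ref{thm:main} applies.
\end{proof}

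\end{document}
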